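\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\gaussian}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Convergence of Repeated Distributionally Robust Optimization\\
via a Midpoint Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peet-Pare, Hegde and Fyshe gave conditions under which retraining with a
distributionally robust objective converges linearly to a unique stable model.
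We prove their theorem, with the same constants, by one chain of four
inequalities between slopes of functions of a real variable. The robust
objective need not be differentiable. Their sensitivity condition is ambiguous:
we cover the meaning it has in their proof, and show that the theorem is false
under its most literal reading.
\end{abstract}

\section{Introduction}

A deployed model often changes the population on which it will next be trained.
\citet{perdomo2020} showed that retraining is nevertheless a contraction when
this feedback is weak. With the aim of protecting minority groups,
\citet[Theorem~3.4]{peetpare2022} carried the result over to
\textit{distributionally robust optimization} (DRO), where each round minimizes
a worst-case risk.

The existing contraction proofs compare the gradients of two objectives at the
minimizer of one of them. For a worst-case risk, this route uses four
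ingredients.
\begin{enumerate}
\item Differentiability of the worst-case risk, which is a supremum.
\item An envelope formula, identifying its gradient with an expected gradient
under a worst-case distribution.
\item The first-order optimality condition on a convex set.
\item Kantorovich--Rubinstein duality.
\end{enumerate}

We work instead at the \textit{midpoint} of the two minimizers. From there each
objective decreases towards its own minimizer, and any function touching it from
below must decrease at least as fast. So all we need to know about the supremum
is that it is an upper bound. The first two ingredients disappear. The third
reduces to the sign of a slope at the end of an interval, and a coupling replaces
the fourth. The proof has no lemmas. Section~\ref{sec:related} of the appendix
compares it with the shortest earlier arguments and credits the ideas it borrows.

\section{Background}

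\subsection{Distributionally Robust Optimization}

Models lie in a nonempty closed convex set $\Theta\subseteq\reals^d$, data lie in
$\mathcal Z\subseteq\reals^p$, and norms are Euclidean. The loss of a model $\xi$
on a point $z$ is $\ell(z;\xi)$, and $\nabla$ is the gradient in $\xi$. Given a
distribution $P$, DRO minimizes the largest expected loss over the $f$-divergence
ball
\[
\U_f(P)=\Big\{Q\ll P:\ \int f\Big(\frac{dQ}{dP}\Big)\,dP\le\rho\Big\},
\]
where $f$ is convex and $f(1)=0$.

We compare distributions in the Wasserstein-1 distance
$W_1(Q,Q')=\inf\Ex\|Z-Z'\|$. The infimum is over \textit{couplings}, that is,
pairs with $Z\sim Q$ and $Z'\sim Q'$. As usual, the arguments of $W_1$ have
finite first moments.

\subsection{Performative Prediction}

Deploying $\theta$ produces data with distribution $\D(\theta)$. We keep separate
letters for the deployed model $\theta$ and the model $\xi$ being evaluated, and
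write
\[
\U(\theta)=\U_f(\D(\theta)),\qquad
J_\theta(\xi)=\sup_{Q\in\U(\theta)}\Ex_{Z\sim Q}[\ell(Z;\xi)].
\]

\begin{definition}
(repeated DRO) Put $G(\theta)=\argmin_{\xi\in\Theta}J_\theta(\xi)$. Repeated DRO
(RDRO) is the iteration $\theta_{t+1}=G(\theta_t)$, started at any
$\theta_0\in\Theta$.
\end{definition}

\begin{definition}
(robust performative stability) The robustly performatively stable models are the
fixed points of $G$.
\end{definition}

As in \citet{peetpare2022}, it is understood that the expected losses are finite
and that the supremum and minimum above are attained.

\section{Convergence of Repeated DRO}
\label{sec:main}

The theorem has three hypotheses, with positive constants
$\beta,\gamma,\eps,\omega$. They correspond to Definitions 3.1--3.3 of
\citet{peetpare2022}.

\begin{definition}\label{def:smooth}
($\beta$-smoothness in the data) The loss is differentiable in $\xi$, and
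\[
\|\nabla\ell(z;\xi)-\nabla\ell(z';\xi)\|\le\beta\|z-z'\|
\qquad\text{for all }z,z'\in\mathcal Z,\ \xi\in\Theta.
\]
\end{definition}

This is the half of their joint smoothness that concerns $z$. The robust
objective has no argument $z$, and their proof applies this half to the loss, as
we do. We omit the other half.

\begin{definition}\label{def:convex}
(robust $\gamma$-strong convexity) For each $\theta\in\Theta$, the function
$J_\theta(\xi)-\frac\gamma2\|\xi\|^2$ is convex on $\Theta$.
\end{definition}

\begin{definition}\label{def:sens}
(robust $\eps$-sensitivity) There are distributions
$\D^*_\xi(\theta)\in\U(\theta)$ attaining the supremum $J_\theta(\xi)$ such that
\[
W_1\big(\D^*_\xi(\theta),\D^*_\xi(\theta')\big)\le\omega\eps\|\theta-\theta'\|
\qquad\text{for all }\theta,\theta',\xi\in\Theta.
\]
\end{definition}

Peet-Pare et al.\ use one letter for both $\theta$ and $\xi$. They denote the
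worst-case distribution by $\D^*(\theta)$ and require
\begin{equation}\label{eq:printed}
W_1(\D^*(\theta),\D^*(\theta'))\le\omega\,W_1(\D(\theta),\D(\theta'))
\le\omega\eps\|\theta-\theta'\|.
\end{equation}
Their proof takes $\xi\mapsto\Ex_{Z\sim\D^*(\theta)}[\ell(Z;\xi)]$ to be the
worst-case risk $J_\theta$, with minimizer $G(\theta)$. That is the special case
of Definition~\ref{def:sens} in which $\D^*_\xi(\theta)$ does not depend on
$\xi$.

One could instead impose \eqref{eq:printed} only on the diagonal choice
$\D^*(\theta)=\D^*_\theta(\theta)$, as their notation literally suggests. We do
not prove the theorem under that reading, because it is then false
(Examples~\ref{ex:diverge} and~\ref{ex:smooth}).
Corollary~\ref{cor:frozen} recovers what their argument does give in that case.

\begin{theorem}\label{thm:main}
Assume Definitions~\ref{def:smooth}, \ref{def:convex} and~\ref{def:sens}, and put
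$q=\omega\eps\beta/\gamma$.
\begin{enumerate}
\item For all $\theta,\theta'\in\Theta$, we have
$\|G(\theta)-G(\theta')\|\le q\|\theta-\theta'\|$.
\item If $q<1$, there is exactly one robustly performatively stable model
$\theta_{PS}$, and RDRO satisfies
$\|\theta_t-\theta_{PS}\|\le q^t\|\theta_0-\theta_{PS}\|$. In particular,
$\|\theta_t-\theta_{PS}\|\le\delta$ as soon as
\[
t\ge(1-q)^{-1}\log\big(\|\theta_0-\theta_{PS}\|/\delta\big).
\]
\end{enumerate}
Both claims hold for arbitrary sets of distributions $\U(\theta)$ in place of
$f$-divergence balls.
\end{theorem}

The proof is in Section~\ref{sec:proof}. \citet[Appendix~A.4]{peetpare2022}
raised the possibility of dropping smoothness of the robust objective, and
expected that this would take a harder argument. Theorem~\ref{thm:main} drops it,
keeping only the condition on the loss.

\section{Examples}

The first two examples use the $\chi^2$-ball with $f(t)=(t-1)^2$ and $\rho=1$.
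When $P$ is uniform on two points, this ball consists of all distributions on
those points, since weights $(a,1-a)$ have divergence $(2a-1)^2\le1$.

\begin{example}\label{ex:sharp}
(a nonsmooth objective attaining the constant) Let $\Theta=\reals$ and
$\ell(z;\xi)=\frac\gamma2\xi^2-\beta z\xi$, and let $\D(\theta)$ be uniform on
$\{\eps\theta-1,\eps\theta+1\}$. The point mass at the first atom is a worst case
for $\xi\ge0$, and that at the second for $\xi<0$. Thus
\[
J_\theta(\xi)=\tfrac\gamma2\xi^2-\beta\eps\theta\xi+\beta|\xi|,
\]
and our hypotheses hold with $\omega=1$. For $\theta\ge1/\eps$ we get
$G(\theta)=\beta(\eps\theta-1)/\gamma$, so the constant $q$ is attained.
\end{example}

\begin{example}\label{ex:diverge}
(divergence under the diagonal reading) Identify $\Theta=\mathcal Z=\reals^2$
with $\mathbb C$. Let $\ell(z;\xi)=\frac12|z-\xi|^2$, and let $\D(\theta)$ put
mass $\frac12$ on each of $i\theta/2$ and $2\theta$. These atoms are at distances
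$\frac{\sqrt5}{2}|\theta|$ and $|\theta|$ from $\theta$, so the unique
$\D^*_\theta(\theta)$ is the point mass at $i\theta/2$. Comparing means for the
lower bound and matching atoms for the upper bound gives
\[
|\theta-\theta'|\le W_1(\D(\theta),\D(\theta'))\le\tfrac54|\theta-\theta'|.
\]
Hence \eqref{eq:printed} holds on the diagonal with $\omega=\frac12$ and
$\eps=\frac54$.

The loss, each $J_\theta$, and the diagonal objective
$J_\theta(\theta)=\frac58|\theta|^2$ are all $1$-strongly convex. The gradients
of the loss and of the diagonal objective are $\frac54$-Lipschitz in each
argument. With $\gamma=1$ and $\beta=\frac54$ we get $q=\frac{25}{32}<1$.
However, $G(\theta)$ minimizes the larger of the distances to the two atoms, so
$G(\theta)=(1+i/4)\theta$. RDRO diverges from every $\theta_0\ne0$, and both
claims fail.
\end{example}

\begin{example}\label{ex:smooth}
(smoothness does not repair the diagonal reading) Let $\Theta=\reals$,
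$\mathcal Z=\reals^2$ and $\ell(z;\xi)=\frac12\xi^2+z_1\xi+z_2$. Put
$n(\theta)=(\theta,1)/\sqrt{1+\theta^2}$ and
$\D(\theta)=\gaussian(-n(\theta),I)$, and use the Kullback--Leibler ball of
radius $\frac12$. If $Q$ has mean $\nu$, then
\[
\mathrm{KL}(Q\,\|\,\gaussian(\mu,I))
=\mathrm{KL}(Q\,\|\,\gaussian(\nu,I))+\tfrac12\|\nu-\mu\|^2 .
\]
So the available means fill the unit disc around $-n(\theta)$, and a boundary
mean $\nu$ forces $Q=\gaussian(\nu,I)$. Therefore
\[
\D^*_\xi(\theta)=\gaussian(n(\xi)-n(\theta),I),\qquad
J_\theta(\xi)=\tfrac12\xi^2+\sqrt{1+\xi^2}-\frac{1+\theta\xi}{\sqrt{1+\theta^2}}.
\]
Here $1\le J_\theta''\le2$, $J_\theta(\theta)=\frac12\theta^2$, and $n$ is
$1$-Lipschitz, so we may take $\beta=2$ and $\gamma=\eps=1$. Since
$\D^*_\theta(\theta)$ is constant, \eqref{eq:printed} holds on the diagonal for
every $\omega>0$. Claim~1 would then make $G$ constant. But $J_\theta'(0)=0$, and
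hence $G(\theta)=0$, exactly when $\theta=0$.
\end{example}

\section{Conclusion}

The contraction property of RDRO follows from comparing two worst-case
distributions at a single model, halfway between the two minimizers. This gives
the sharp constant without smoothness of the robust objective or any structure on
the uncertainty sets. Controlling the worst case only at the deployed model is
not enough.

\appendix
\section{Appendix}

\subsection{Related Work}
\label{sec:related}

The statement we prove is due to \citet{peetpare2022}. The plan of showing that
retraining is a contraction is due to \citet{perdomo2020}, and our passage from
claim~1 to claim~2 is theirs.

The shortest earlier proof that we know is in \citet[Section~4.1]{hardt2023}. It
treats ordinary risk, using strong convexity, first-order optimality and a
duality bound on expected gradients. The same bound is isolated in
\citet[Lemma~2.1]{drusvyatskiy2020} and is used for variational inequalities in
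\citet{cutler2022}. A classical alternative combines quadratic growth with a
Lipschitz bound on the difference of the two objectives
\citep[Section~4.4]{bonnans2000}. For ordinary risk that bound is Lemma~2.2 of
\citet{drusvyatskiy2020}. For a difference of two suprema it needs a separate
proof.

For ordinary risk these arguments are already brief, and trading duality for a
coupling is routine. Our saving lies in the treatment of the supremum. A
comparison at $G(\theta')$ must transfer optimality from $J_{\theta'}$ to the
expected loss under a worst-case distribution. This is not automatic. In
Example~\ref{ex:sharp}, every distribution in $\U(0)$ is a worst case at
$G(0)=0$, but only one has vanishing expected gradient there. A comparison at the
midpoint needs no such transfer.

Later work on robust retraining handles the supremum through additional
structure. \citet[Theorem~1]{jia2024} assume that the worst-case risk is an
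ordinary risk plus a regularizer. \citet{wang2026} study a Wasserstein penalty
with a strongly concave inner problem, and first prove an envelope formula and
smoothness of the resulting objective.

Two devices in our proof are old. Moving two minimizers towards each other and
adding the objectives appears in the stability analysis of \citet{bousquet2002}.
Comparing the slope of a supremum with that of a function touching it from below
is the elementary observation behind envelope theorems \citep{milgrom2002}. Our
contribution is to combine them at the midpoint, where this one-sided comparison
points the right way for both objectives. No result of either paper is invoked.

\subsection{Proof of the Convergence Theorem}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $G(\theta)=m+h$ and $G(\theta')=m-h$. For claim~1 we may assume $h\ne0$.
Let $(Z,Z')$ be any coupling of $\D^*_m(\theta)$ and $\D^*_m(\theta')$, and for
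$s\in[0,1]$ put
\[
\Phi(s)=J_\theta(m+sh)+J_{\theta'}(m-sh),\qquad
F(s)=\Ex\big[\ell(Z;m+sh)+\ell(Z';m-sh)\big].
\]
With one-sided derivatives,
\[
-\beta\|h\|\,\Ex\|Z-Z'\|
\ \overset{(a)}{\le}\ F'(0)
\ \overset{(b)}{\le}\ \Phi'(0)
\ \overset{(c)}{\le}\ \Phi'(1)-2\gamma\|h\|^2
\ \overset{(d)}{\le}\ -2\gamma\|h\|^2 ,
\]
for the following reasons.
\begin{enumerate}
\item[(a)] We have
$F'(0)=\Ex\big[h^T(\nabla\ell(Z;m)-\nabla\ell(Z';m))\big]$,\footnote{This is
dominated convergence. Fix $z_0\in\mathcal Z$ and let
$r_s(z)=(\ell(z;m\pm sh)-\ell(z;m))/s$. The mean value theorem for
$\ell(z;\cdot)-\ell(z_0;\cdot)$ gives
$|r_s(z)|\le|r_s(z_0)|+\beta\|h\|\|z-z_0\|$. The first term stays bounded as
$s\downarrow0$, and the second is integrable because $Z$ and $Z'$ have finite
first moments.} and $\nabla\ell$ is $\beta$-Lipschitz in the data.
\item[(b)] By the definition of a worst case, $F\le\Phi$, with equality at $s=0$.
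\item[(c)] By Definition~\ref{def:convex}, $\Phi(s)-\gamma\|h\|^2s^2$ is convex.
So its one-sided slopes exist, a priori in $[-\infty,\infty]$, and are
nondecreasing.
\item[(d)] Both terms of $\Phi$ are smallest at $s=1$, so $\Phi'(1)\le0$.
\end{enumerate}
Dividing by $-\|h\|$ and taking the infimum over couplings gives claim~1:
\[
\gamma\|G(\theta)-G(\theta')\|=2\gamma\|h\|
\le\beta\,W_1\big(\D^*_m(\theta),\D^*_m(\theta')\big)
\le\beta\omega\eps\|\theta-\theta'\|.
\]

If $q<1$, then $G$ is a contraction of the nonempty complete space $\Theta$. By
Banach's theorem it has exactly one fixed point $\theta_{PS}$. Iterating claim~1
gives $\|\theta_t-\theta_{PS}\|\le q^t\|\theta_0-\theta_{PS}\|$, and claim~2
follows from $q^t\le e^{-(1-q)t}$.
\end{proof}

Finally, the theorem also covers the diagonal condition, provided the worst-case
distribution is held fixed during each round of training.

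\begin{corollary}\label{cor:frozen}
Assume Definition~\ref{def:smooth}, and let $\D^*(\theta)=\D^*_\theta(\theta)$
satisfy \eqref{eq:printed}. Suppose that each function
$L_\theta(\xi)=\Ex_{Z\sim\D^*(\theta)}[\ell(Z;\xi)]$ is $\gamma$-strongly convex,
with minimizer $\widetilde G(\theta)$. Then $\widetilde G$ is $q$-Lipschitz. If
$q<1$, its iterates converge at rate $q^t$ to its unique fixed point
$\bar\theta$, which is robustly performatively stable. In particular, both claims
of Theorem~\ref{thm:main} hold whenever $G=\widetilde G$, the identity used in
the proof of \citet{peetpare2022}.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the one-element sets $\{\D^*(\theta)\}$.
Stability for the original sets follows because, for every $\xi\in\Theta$,
\[
J_{\bar\theta}(\xi)\ge L_{\bar\theta}(\xi)\ge L_{\bar\theta}(\bar\theta)
=J_{\bar\theta}(\bar\theta).\qedhere
\]
\end{proof}

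\end{document}
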